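# Diluted Associative Networks under Strong Interference: Slow Dynamics and a Load Threshold for Parallel Recall, with and without Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of $N$ spins storing $P=\alpha N^\delta$ patterns whose non-blank entries have density $p=cN^{-\gamma}$. We treat the strong interference regime $0\le\gamma<\delta<1$, with $c<1/3$ if $\gamma=0$, at any fixed temperature $0<T<T_c$. The couplings are either Hebbian or non-symmetric, built from two positively correlated families of patterns. The network starts from random spins or from a cue spread over the patterns. We prove that, on the time scale $\min(Pp,\sqrt{N/P})$, the whole rescaled overlap vector can be coupled to an explicit flow on a sphere, driven by a Gaussian field and a cubic force. The two forces balance on the line $3\delta=1+2\gamma$. Below this line, a random start or a cue involving almost all patterns leads to a symmetric mixture, which persists for times $o(N/P^2p)$, far beyond $\sqrt{N/P}$. Above it, a symmetric mixture loses a positive fraction of its signs in a time of order $\sqrt{N/P}$. In the further limit $T\uparrow T_c$, the correlations above the line are explicit and show ageing for symmetric couplings and sub-ageing otherwise.

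## 1. Introduction

Blank entries in the stored patterns allow a Hopfield network to recall many patterns at once [1]. Networks of this kind serve as models of the immune system [2], and variants continue to be studied [3]. Bartolucci and Annibale [4] began the analysis of their dynamics at medium load. Following [5], they derived pattern-averaged equations for the overlaps when $\delta<1/2$ and examined the stability of their fixed points.

Two questions remained. The first concerns strong interference, $\delta>\gamma$, where each spin takes part in a diverging number of patterns. The equilibrium analysis of [2] suggests that retrieval disappears there. In [4] it is argued instead that symmetric mixtures give way to a degraded hierarchical recall. The second concerns non-symmetric couplings. Both papers point to their relevance for immunology, and [4] notes that a dynamical approach could accommodate them.

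Here we determine the slow dynamics under strong interference at fixed $0<T<T_c$. We cover Hebbian couplings and a family of non-symmetric ones, from a random start or a spread cue (with $c<1/3$ at finite dilution). To leading order the averaged equations have a whole sphere of fixed points, so the outcome is decided by two small forces. One comes from the non-Gaussian part of the cross-talk and has size $1/(Pp)$. The other comes from the particular sample of patterns, has size $\sqrt{P/N}$, and is absent from the averaged equations.

Theorem 1 describes the motion under both forces. Theorems 2 and 3 show that the first stabilises symmetric parallel recall and the second disrupts it. The threshold is
$$3\delta=1+2\gamma,\qquad\text{that is,}\qquad P^3p^2\asymp N .$$
Recall in this regime means overlaps of order $(Pp)^{-1/2}$ with persistent signs. These overlaps tend to zero, but they are far above the chance level $(Np)^{-1/2}$.

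Among related results, the recent free energy formulae for the Hopfield model [6, 7] concern equilibrium. Dynamical mean-field theory for dense random data has been proved at proportional load and bounded times [8]. Replacing an empirical landscape by a Gaussian one has been used as an approximation in learning theory [9]. To our knowledge, no published result covers the present combination of diverging times, very sparse patterns and forces without a potential.

Our proof writes the dynamics as a variational inequality, in the manner of Minty [10]. This turns the existence of a trajectory with given properties into a min–max problem, to which we apply Lindeberg's method [11]. Lindeberg's method was applied to spin glass dynamics in a different way in [12]. Comparison arguments for trajectories with Gaussian data appear in [13, 14].

Sec. 2 sets up the model. Sec. 3 states the limit theorem and derives the variational inequality, and Sec. 4 carries out the Gaussian replacement. Secs. 5 and 6 treat the two sides of the threshold, and Sec. 7 concludes.

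## 2. The model

Let the pairs $(\xi_i^\mu,\eta_i^\mu)$, for $i\le N$ and $\mu\le P$, be independent and identically distributed. Each component equals $+1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. The law of a pair is invariant under a simultaneous change of sign, and $\mathbb E\,\xi\eta=rp$ for a fixed $r\in(0,1]$. It follows that $\mathbb E[\eta\,|\,\xi]=r\xi$.

Spin $\sigma_i=\pm1$ flips at rate $\frac12[1-\sigma_i\tanh\beta h_i]$, where $\beta=1/T$ and
$$h_i=N^{\gamma-1}\sum_{j\ne i}\sum_{\mu=1}^P\xi_i^\mu\eta_j^\mu\sigma_j .$$
For $r=1$ we have $\eta=\xi$, which is the model of [4]. For $r<1$ the couplings are not symmetric. Throughout we assume
$$P=\lfloor\alpha N^\delta\rfloor,\quad p=cN^{-\gamma},\quad 0\le\gamma<\delta<1,\quad c<\tfrac13\text{ if }\gamma=0,\quad 0<T<T_c:=cr. \tag{1}$$
Put $\hat\beta=\beta cr>1$ and
$$a=\frac PN,\qquad\lambda=Pp,\qquad\varepsilon=\sqrt a+\frac1\lambda,\qquad A=\frac{\sqrt a}\varepsilon,\qquad B=\frac1{\lambda\varepsilon}=1-A .$$

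Let $G$ be a standard Gaussian variable. Let $\rho>0$ be the unique solution of $\hat\beta\,\mathbb E\cosh^{-2}(\hat\beta\rho G)=1$, and set
$$F(x)=\frac{\log\cosh(\hat\beta\rho x)}{\hat\beta\rho^2},\qquad\text{so that}\qquad\mathbb EF''(G)=1 .$$
The overlaps and their rescaled vector are
$$m_\mu=\frac1{Np}\sum_j\eta_j^\mu\sigma_j,\qquad y=\frac{\sqrt p}{r\rho}\,m\in\mathbb R^P .$$
A *symmetric mixture* is a vector $y=s/\sqrt P$ with $s\in\{\pm1\}^P$. It has $|m_\mu|=r\rho/\sqrt\lambda$.

We consider two initial conditions.

* **(R) Random start.** The configuration $\sigma(0)$ is uniform and independent of the patterns.
* **(C) Spread cue.** We have $|y(0)-\theta u|\to0$ in probability. Here $\theta>0$ is a constant and $u$ is a deterministic unit vector with $P^2\sum_\mu u_\mu^6$ bounded. Otherwise $\sigma(0)$ may depend on the patterns in any way.

For example, independent spins with means $\tanh(\hat\beta\rho\,\xi_i\cdot u/\sqrt p)$ satisfy (C) with $\theta=1$, by Lemmas 1 and 2 below.

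The norm $|\cdot|$ is Euclidean, and $\mathcal P_z$ is the projection orthogonal to $z$. "Whp" means with probability tending to one. Constants $C$, and those implicit in $\asymp$, do not depend on $N$.

## 3. Macroscopic dynamics

For standard Gaussians $G,G_q$ with correlation $q$, let
$$\chi(q)=\mathrm{Cov}\big(F(G),F(G_q)\big)=\sum_{k=2,4,\dots}\chi_kq^k .$$
Let $f$ be the centred Gaussian vector field on the unit sphere of $\mathbb R^P$ with
$$\mathbb Ef_\mu(z)f_\nu(z')=\frac1P\Big[r^{-2}\chi'(z\cdot z')\,\delta_{\mu\nu}+\chi''(z\cdot z')\,z'_\mu z_\nu\Big]. \tag{2}$$
Put $\kappa=-(1-3p)\,\mathbb EF''''(G)/6$, which is shown below to be positive. Consider the flow
$$\dot z=\mathcal P_z\big[Af(z)-b(z)\big],\qquad b(z)_\mu=\kappa BP\,z_\mu^3=\frac{\kappa z_\mu^3}{p\varepsilon}. \tag{3}$$
In case (C) it starts at $u$. In case (R) it starts at a uniform point independent of $f$.

**Theorem 1.** *Assume (1), and (R) or (C). For any $0<\tau_0<\tau_*<\infty$, the network (including its patterns) and the flow (3) can be coupled so that*
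$$\sup_{\tau_0\le\tau\le\tau_*}|y(\tau/\varepsilon)-z(\tau)|\to0\quad\text{in probability.}$$

The ratio $B/A$ is asymptotic to $N^{(1+2\gamma-3\delta)/2}/(c\alpha^{3/2})$. Both forces therefore survive exactly on the line $3\delta=1+2\gamma$. The proof occupies the rest of this section and Sec. 4.

Let $X=\xi/\sqrt p$ and $Y=\eta/(r\sqrt p)$, viewed as $N\times P$ matrices with rows $X_i,Y_i$. We apply Chernoff's bound to the row norms, and the matrix Bernstein inequality [15] to the truncated rows $(X_i,Y_i)$. Outside an event of probability $\exp(-N^{1/C})$, this gives
$$\max_i(|X_i|^2+|Y_i|^2)\le CP,\qquad\Big\|\frac{X^{\mathsf T}X}N-I\Big\|+\Big\|\frac{Y^{\mathsf T}X}N-I\Big\|+\Big\|\frac{Y^{\mathsf T}Y}N-\frac I{r^2}\Big\|\le a^{1/4}. \tag{4}$$
We work on the event (4). Then $y=Y^{\mathsf T}\sigma/(N\rho)$ satisfies $|y|\le R:=2+2/(r\rho)$, and $\beta h_i=\hat\beta\rho X_i\cdot y+O(a)$.

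A flip moves $y$ by $O(\sqrt{a/N})$. By Taylor's formula, the generator acts on smooth functions as
$$\mathcal L\varphi=\nabla\varphi\cdot D_N(y)+O\big(a|\nabla\varphi|+a\|\nabla^2\varphi\|\big),\qquad D_N(y)=\frac1NY^{\mathsf T}F'(Xy)-y, \tag{5}$$
where the Hessian is bounded over points within one jump of $y$. The field $D_N$ is $C$-Lipschitz. The martingale part of any $C$-Lipschitz function of $y$ has mean square $O(at)$ at time $t$.

Since $\mathbb E[Y|X]=X$, we can write
$$D_N=\nabla\Phi+\sqrt a\,V,\qquad\Phi(y)=\mathbb EF(X_1\cdot y)-\tfrac12|y|^2,$$
$$V(y)=\frac1{\sqrt{NP}}\sum_i\big\{Y_iF'(X_i\cdot y)-\mathbb E\,Y_iF'(X_i\cdot y)\big\}.$$
The equations of [4] are $\dot y=\nabla\Phi(y)$.

### 3.1 The cross-talk and the averaged force

The departure of the cross-talk $X_1\cdot y$ from a Gaussian variable is measured by
$$Q(y)=\sum_\mu\min(y_\mu^4/p,\;y_\mu^2).$$
Put $g_0(x)=\mathbb EF''(\sqrt x\,G)$. This function has negative derivative, and $g_0(1)=1$. Put also $\mathcal E(y)=\mathbb EF(G)-\frac12-\Phi(y)$.

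**Lemma 1.** *For $|y|\le R$ we have*
$$\mathcal E(y)\asymp(|y|^2-1)^2+Q(y),\qquad\partial_\mu\Phi(y)=(g(y)-1)y_\mu-k_y(y_\mu).$$
*Here $0\le g(y)-g_0(|y|^2)\le CQ(y)$. The function $k_y$ is odd and increasing, with $vk_y(v)\asymp\min(v^4/p,v^2)$. If $|y|\to1$, $Q(y)\to0$ and $v/\sqrt p\to0$, then*
$$k_y(v)=(1+o(1))\,\kappa v^3/p. \tag{6}$$

*Proof.* The Fourier transform of $\cosh^{-2}$ is $\pi t/\sinh(\pi t/2)$. Hence $F''(x)=\int_0^\infty\cos(tx)\,\nu(dt)$, where $\nu$ has a positive density with exponential tails. In particular $\kappa=\frac{1-3p}6\int t^2e^{-t^2/2}\nu(dt)>0$.

Define $\omega(x)=x^2/2+\log[1-p+p\cos(x/\sqrt p)]$. The characteristic function of the cross-talk is
$$\phi_t(y)=e^{-t^2|y|^2/2+\Omega_t}\le1,\qquad\Omega_t=\sum_\mu\omega(ty_\mu).$$
With $w=1-\cos(x/\sqrt p)$, differentiation gives
$$\omega''(x)=\frac{(1-3p)w+p^2w^2}{(1-pw)^2}\asymp w .$$
Thus $\omega$ is convex, and $\omega(x)\asymp x\omega'(x)\asymp\min(x^4/p,x^2)$. Moreover $\omega'(x)\sim(1-3p)x^3/(6p)$ when $x/\sqrt p\to0$. Consequently $0\le\Omega_t\le C(t^2+t^4)Q(y)$, and $\Omega_t\ge Q(y)/C$ for $1\le t\le2$.

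We have $\Phi(y)=\int(1-\phi_t)t^{-2}\nu(dt)-|y|^2/2$. If $\Omega_t$ is dropped, this becomes a function of $x=|y|^2$ with derivative $(g_0(x)-1)/2$. That function has a non-degenerate maximum $\mathbb EF(G)-\frac12$ at $x=1$. Restoring $\Omega_t$ subtracts a term $\asymp Q(y)$, because $\Omega\le e^\Omega-1\le\Omega e^\Omega$.

Differentiating gives the formula for $\partial_\mu\Phi$, with
$$g(y)=\int\phi_t(y)\,\nu(dt),\qquad k_y(v)=\int\phi_t(y)\,\frac{\omega'(tv)}t\,\nu(dt).$$
The remaining bounds follow from those on $\omega$, and (6) follows by dominated convergence. ∎

We apply $k_y$ to vectors coordinate by coordinate. Write $\ell=|y|$ and $n=y/\ell$. For a unit vector $w$, the radial part of the force drops out of the drift of $n\cdot w$:
$$-\nabla(n\cdot w)\cdot D_N=-\frac{\sqrt a}\ell\,V(y)\cdot\mathcal P_nw+\frac1{\ell^2}\Big[k_y(y)\cdot(\ell w-y)+(1-n\cdot w)\,k_y(y)\cdot y\Big]. \tag{7}$$

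### 3.2 The sample-dependent force

Let $\mathcal W=\{w:|w|\le2,\ |w|_\infty\le\sqrt p\}$.

**Lemma 2.** *There is a constant $C$ such that whp $\sup_{|y|\le R}|V(y)|\le C$. Moreover, for each fixed $h\in(0,\frac12)$, whp*
$$|(V(y)-V(y'))\cdot w|\le Ch^{2/5}\quad\text{for all }w\in\mathcal W,\ \ |y|,|y'|\le R,\ \ |y-y'|\le h .$$

*Proof.* Let $e_i$ be independent random signs. We use three standard facts [16, 17].

* For increasing convex $\Psi$, the mean of $\Psi$ of the supremum of a centred empirical process is at most the mean of $\Psi$ of twice the supremum of its symmetrisation.
* For 1-Lipschitz maps $\varphi_i$ vanishing at $0$, we have $\mathbb E\sup_t|\sum e_i\varphi_i(t_i)|\le2\,\mathbb E\sup_t|\sum e_it_i|$.
* A convex $K$-Lipschitz function of $(e_i)$ exceeds its mean by $x$ with probability at most $e^{-x^2/8K^2}$.

We use the first with $\Psi(x)=(x-\text{const})_+$. All sums are polynomially bounded, so pattern events of probability $\exp(-N^{1/C})$ can be ignored.

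Fix the patterns. For $|w|\le2$, a centre $y_0$ and a radius $d$, let
$$Z=\sup_{|y-y_0|\le d}\Big|\sum_ie_i(Y_i\cdot w)\big[F'(X_i\cdot y)-F'(X_i\cdot y_0)\big]\Big| .$$
The second fact and (4) give $\mathbb E_eZ\le Cd\,|Yw|\max_i|X_i|\le Cd\sqrt{NP}$. The Lipschitz constant $K$ of $Z$ is at most the largest Euclidean norm of its coefficient vector. Since $F'$ is bounded, $K\le C\sqrt N$. Take $y_0=0$, $d=R$, and a union bound over a $\frac12$-net of unit vectors $w$. This proves the first claim.

For the second claim take $d=2h$, with $y_0$ and $w$ in $h$-nets of the ball and of $\mathcal W$. There are at most $(C/h)^{2P}$ pairs. For $w\in\mathcal W$ we have $\mathbb E(Y_1\cdot w)^4\le C$. Put $M=h^{-1/2}$. We bound $|Yw|^2$ above by (4), and $\sum_i\min((Y_i\cdot w)^2,M^2)$ below by Hoeffding's inequality. Since $P=o(N)$, this gives, simultaneously on the net,
$$\sum_i\big((Y_i\cdot w)^2-M^2\big)_+\le CN/M^2 .$$
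Separating the rows with $|Y_i\cdot w|\le2M$ from the others yields
$$K\le C\sqrt N\,(Mh+1/M)\le C\sqrt{Nh}.$$
The union bound now controls $Z/\sqrt{NP}$ by $C\sqrt{h\log(1/h)}\le Ch^{2/5}$. The first claim controls the error made by moving $w$ to the net. ∎

Let $\mathcal S$ be the set of unit vectors with $Q\le\sqrt\varepsilon$. In such a vector, the coordinates exceeding $\varepsilon^{1/8}\sqrt p$ in size carry squared norm at most $\varepsilon^{1/4}$. So for $y,w\in\mathcal S$, the vector $\mathcal P_yw$ is within $o(1)$ of $\mathcal W$.

For any vector field $V$, write $\Gamma_V(y,w)=V(y)\cdot\mathcal P_yw$. Lemma 2 shows that for each fixed $h$, whp,
$$|\Gamma_V(y,w)-\Gamma_V(y',w')|\le Ch^{2/5} \tag{8}$$
whenever $y,w\in\mathcal S$ and $y',w'$ are unit vectors within distance $h$ of them.

### 3.3 Approach to the sphere

**Lemma 3.** *There is a stopping time $t_0$ such that $\varepsilon t_0\to0$ and $|y(t_0)-u|\to0$ in probability, and whp $\mathcal E(y(t_0))\le C\varepsilon$. In case (R), the vector $u$ is $\tilde u/|\tilde u|$, where*
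$$\tilde u=\frac r{\sqrt{NP}}\sum_i\hat\psi_iY_i,\qquad|\tilde u|\to1\text{ in probability}. \tag{9}$$
*The $\hat\psi_i$ are i.i.d., uniformly bounded, centred, of unit variance and independent of the patterns.*

*Proof.* Let $u$ be a unit vector with $P^2\sum u_\mu^6\le C$, so that $Q(\ell u)\le C\ell^2\varepsilon$. Distinguishing the cases $|y_\mu|\ge2\ell|u_\mu|$ and $|y_\mu|<2\ell|u_\mu|$, we get
$$k_y(y)\cdot\ell u\le\tfrac12k_y(y)\cdot y+CQ(\ell u).$$
Hence (5) and (7) give, for $n\cdot u\ge\frac34$ and $\ell\ge\sqrt a$,
$$\mathcal L(1-n\cdot u)\le C\varepsilon+\frac{C\sqrt a}\ell-\frac{Q(y)}{C\ell^2}. \tag{10}$$
Steps 1 and 2 are needed only in case (R).

*Step 1: linear growth.* Realise the dynamics by resampling each spin at rate one. Let $\sigma^\circ$ be the infinite temperature process with the same initial state, clocks and uniform variables. Define
$$\psi(t)=\sigma^\circ(t)+\hat\beta\int_0^te^{(\hat\beta-1)(t-t')}\sigma^\circ(t')\,dt',\qquad y^\circ=\frac{Y^{\mathsf T}\sigma^\circ}{N\rho},\qquad\tilde y=\frac{Y^{\mathsf T}\psi}{N\rho}.$$
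The difference $\tilde y-y^\circ$ has derivative $\hat\beta\tilde y-(\tilde y-y^\circ)$. The difference $y-y^\circ$ has drift $N^{-1}Y^{\mathsf T}F'(Xy)-(y-y^\circ)+O(a)$.

On a fixed time interval, Gronwall's inequality gives $\mathbb E|y|^2=O(a)$. An update of spin $i$ leaves the two processes in disagreement with probability $\frac12|\tanh\beta h_i|$. The expected number of jumps of $\sigma-\sigma^\circ$ is therefore $O(N\sqrt a)$. So the martingale part of $y-y^\circ$ has mean square $O(a^{3/2})$.

Next, $\psi$ is independent of the patterns. Conditioning on row $i$ gives
$$\mathbb E(X_i\cdot\tilde y)^4\le CN^{-4}\big(P^4+N^2P^2+NP/p^2\big)\le Ca^2 .$$
Together with $|F'(x)-\hat\beta x|\le Cx^2$ and (4), this shows that $N^{-1}Y^{\mathsf T}F'(X\tilde y)-\hat\beta\tilde y$ is $o(\sqrt a)$ in mean. By Gronwall's inequality, $|y(t)-\tilde y(t)|=o(\sqrt a)$ in probability.

This remains true at a time $t_1$ tending to infinity slowly enough. The variables $\psi_i(t_1)$ have supremum and standard deviation of the same order $e^{(\hat\beta-1)t_1}$. Let $\hat\psi_i$ be their normalisations. Given $\hat\psi$, the coordinates $\sqrt P\,\tilde u_\mu$ are independent. Their moments of every order are bounded, because $Np\to\infty$. So $|\tilde u|\to1$, and $P^2\sum u_\mu^6\le C$ whp. At time $t_1$, both $1-n\cdot u$ and $\sqrt a/\ell$ tend to zero in probability.

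*Step 2: growth to order one.* We have $Q(y)\le C\ell^2(\varepsilon+|n-u|^2)$ and
$$y\cdot D_N\ge(g_0(\ell^2)-1)\ell^2-CQ(y)-C\sqrt a\,\ell .$$
Suppose that $\ell\le\frac12$, and that $1-n\cdot u$ and $\sqrt a/\ell$ are below a small constant. Then $\mathcal L\ell^{-1}\le-\ell^{-1}/C$, so this region is left within a time $O(\log N)$ whp.

For large $C'$, (10) shows that $1-n\cdot u+C'\sqrt a/\ell$ has drift at most $C\varepsilon$ in the region. By the maximal inequality for non-negative supermartingales, it stays $o(1)$ in probability. The exit therefore occurs at $y=u/2+o(1)$.

*Step 3: radial relaxation.* In both cases we now have $y=\theta u+o(1)$ for some $\theta>0$. Lemmas 1 and 2 give $D_N(xu)=(g_0(x^2)-1)xu+O(\varepsilon)$. On bounded time intervals $y$ therefore follows $x(t)u$, where $\dot x=(g_0(x^2)-1)x$. Since $x(t)\to1$, after a slowly diverging time we have $y=u+o(1)$.

*Step 4: reduction of $\mathcal E$.* Put $\mathcal Y=1-n\cdot u+(\ell^2-1)^2$. Near $\ell=1$, Lemma 1 gives
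$$\mathcal L(\ell^2-1)^2\le-(\ell^2-1)^2/C+C|\ell^2-1|\,Q(y)+C\varepsilon .$$
Adding (10), we get $\mathcal L\mathcal Y\le C_1\varepsilon-\mathcal E/C_1$ while $\mathcal Y$ is below a small constant.

Let $t_0$ be the first subsequent time at which $\mathcal E\le2C_1^2\varepsilon$ or $\mathcal Y$ exceeds that constant. Until then, $\mathcal Y+C_1\varepsilon t$ is a non-negative supermartingale with initial value $o(1)$. The maximal inequality completes the proof. ∎

In case (C) we put $\tilde u=u$.

### 3.4 A variational inequality

From now on $n(\tau)$ is the direction of $y(t_0+\tau/\varepsilon)$. For a constant $\Lambda$, define the set of test vectors
$$\mathcal T=\{w:|w|=1,\ |b(w)|\le\Lambda\}.$$
These satisfy $\sum w_\mu^4/p\le C\varepsilon$, so $\mathcal T\subset\mathcal S$ for large $N$.

**Lemma 4.** *Given $\tau_*,\Lambda,\zeta>0$, there is a constant $L$ such that the following hold with probability at least $1-\zeta-o(1)$, uniformly over $0\le\tau\le\tau'\le\tau_*$ and $w\in\mathcal T$:*
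$$(\ell^2-1)^2+Q(n)\le L\varepsilon,\qquad|n(\tau')-n(\tau)|\le L\sqrt{\tau'-\tau}+o(1), \tag{11}$$
$$(n(\tau)-n(\tau'))\cdot w\le\int_\tau^{\tau'}\Big[-A\Gamma_V(n,w)+b(w)\cdot(w-n)+L|n-w|^2\Big]d\tau''+o(1). \tag{12}$$

*Proof.* By (5) and Lemma 2,
$$\mathcal L\mathcal E\le-\tfrac12|\nabla\Phi|^2+Ca. \tag{13}$$
This does not use detailed balance. With $t_*=t_0+\tau_*/\varepsilon$, the process
$$\mathcal E(y(t))+\tfrac12\int_{t_0}^t|\nabla\Phi|^2\,dt'+Ca(t_*-t)$$
is a non-negative supermartingale on $[t_0,t_*]$. Its initial value is $O(\varepsilon)$, because $a\le\varepsilon^2$. With probability at least $1-\zeta$ it stays below $C\varepsilon/\zeta$. This gives the first bound in (11).

The martingale part of $n$ has mean square $O(a/\varepsilon)=o(1)$. The error in (5) also integrates to $O(a/\varepsilon)$. The second bound in (11) now follows by applying the Cauchy–Schwarz inequality to $\int|\nabla\Phi|\,dt$.

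To obtain (12) we integrate (7). By Lemma 2, its first term is $-\varepsilon A\Gamma_V(n,w)+o(\varepsilon)$. Its last term is at most $CQ(y)|n-w|^2$. For the middle term, monotonicity of $k_y$ gives
$$k_y(y)\cdot(\ell w-y)\le\ell\,k_y(\ell w)\cdot(w-n).$$
It remains to replace $k_y(\ell w)$ by $\varepsilon b(w)$.

Let $I=\{\mu:|w_\mu|>\varepsilon^{1/8}\sqrt p\}$, so that $p|I|\le C\sqrt\varepsilon$. Outside $I$, the two vectors differ by $o(\varepsilon)$ in norm, by (6). On $I$, both have norm $O(\varepsilon)$. The restriction of $w-n$ to $I$ has norm $o(1)$, since $\sum_Iv_\mu^2\le p|I|+Q(v)$ for every $v$. The replacement therefore costs $o(\varepsilon)$. ∎

## 4. Gaussian replacement

### 4.1 The limiting flow

For a solution of (3) and any unit vector $y$, a direct computation gives
$$-\dot z\cdot y=-A\Gamma_f(z,y)+b(z)\cdot(y-z)+\tfrac12\,(b(z)\cdot z)\,|y-z|^2. \tag{14}$$

**Lemma 5.** *There are constants $C$ and $\Lambda$ such that whp $f$ is bounded by $C$ and $C$-Lipschitz, and $|\dot z|+|b(z)|\le\Lambda$ on $[0,\tau_*]$. In particular, for all unit vectors $y,z$,*
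$$|\Gamma_f(y,z)+\Gamma_f(z,y)|\le C|y-z|^2. \tag{15}$$

*Proof.* Take independent $k$-tensors $T_k,T'_k$ with i.i.d. standard Gaussian entries. The field (2) is realised by
$$f(z)=P^{-1/2}\sum_k\chi_k^{1/2}\Big[\nabla\langle T_k,z^{\otimes k}\rangle+\sqrt{k(r^{-2}-1)}\;T'_k(\cdot,z,\dots,z)\Big]. \tag{16}$$
The injective norm of $T_k$ has mean at most $k\sqrt P$, by the Sudakov–Fernique inequality, and variance at most one. All derivatives of $F$ of positive order are bounded, so $\chi_k$ decays faster than any power of $k$. The supremum and Lipschitz constant of $f$ are thus whp at most $C\sum_kk^3\chi_k^{1/2}<\infty$.

The bound (15) follows from the identity $\Gamma_f(y,z)=f(y)\cdot(z-y)+\frac12(f(y)\cdot y)|y-z|^2$.

Whp $|b(z(0))|\le C$. Along the flow,
$$\frac d{d\tau}\,\frac{b(z)\cdot z}4=-|\mathcal P_zb|^2+Af\cdot\mathcal P_zb\le C,$$
so $b(z)\cdot z$ stays bounded.

Now add (14) for the two solutions $z(\tau)$ and $z(\tau+h)$, each tested against the other. By (15) and the monotonicity of $b$, we get $|z(\tau+h)-z(\tau)|\le e^{C\tau}|z(h)-z(0)|$. This bounds $|\dot z|$, hence $|\mathcal P_zb(z)|$, and hence $|b(z)|$. ∎

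### 4.2 Universality of min–max values

**Lemma 6.** *Let $j$ and $l$ range over sets of size at most $e^{CP}$. Let $U_1,\dots,U_N$ be i.i.d. centred arrays with $\mathbb Ee^{|U_1(j,l)|/C}\le C$. Let $W$ be a centred Gaussian array whose covariances differ from those of $U_1$ by $o(1)$, uniformly. For any deterministic array $d$, the two variables*
$$\min_j\max_l\Big[d+\frac1{\sqrt{NP}}\sum_iU_i\Big](j,l),\qquad\min_j\max_l\Big[d+\frac W{\sqrt P}\Big](j,l)$$
*differ from a common deterministic sequence by $o(1)$ in probability.*

*Proof.* For fixed $M$, the function
$$\mathcal F(x)=-\frac1{MP}\log\sum_j\Big(\sum_le^{MPx(j,l)}\Big)^{-1}$$
is within $C/M$ of $\min_j\max_lx(j,l)$. Write $W=N^{-1/2}\sum_iW_i$ with independent copies $W_i$, and replace $U_i$ by $W_i$ one row at a time.

Let $x$ collect $d$ and all the other rows. Let $U$ stand for $U_i$ or $W_i$, and put $\varphi(t)=MP\,\mathcal F(x+tU/(MP))$. Inserting the row corresponds to $t=M\sqrt a$.

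The partial derivatives of $\mathcal F$ form a probability distribution on pairs $(j,l)$. Denote its average by $\langle\cdot\rangle_t$. Then
$$\varphi'=\langle U\rangle_t,\qquad\varphi''=\langle U^2\rangle_t-2\big\langle\langle U|j\rangle_t^2\big\rangle_t+\langle U\rangle_t^2,\qquad|\varphi'''|\le C\langle|U|^3\rangle_t .$$
By Jensen's inequality, the density of $\langle\cdot\rangle_t$ with respect to $\langle\cdot\rangle_0$ is at most
$$e^{tU}\,\langle e^{-2tU}|j\rangle_0\,\langle e^{tU}\rangle_0 .$$
The distribution $\langle\cdot\rangle_0$ is independent of $U$. Hölder's inequality therefore gives $\mathbb E\langle|U|^3\rangle_t\le C$ for small $t$.

We have $\mathbb E\varphi'(0)=0$, and $\mathbb E\varphi''(0)$ changes by $o(1)$ under the replacement. The total change of $\mathbb E\mathcal F$ is thus at most
$$\frac N{MP}\Big[M^2a\,o(1)+CM^3a^{3/2}\Big]\to0 .$$
Inserting one row changes $\mathcal F$ by a variable of mean square $O(1/(NP))$. By the Efron–Stein inequality, $\mathrm{Var}\,\mathcal F=O(1/P)$ in both models. Letting $M\to\infty$ after $N\to\infty$ completes the proof. ∎

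### 4.3 Proof of Theorem 1

Take $\Lambda$ from Lemma 5, fix $\zeta>0$, and take $L\ge1$ from Lemma 4. Let $h$ be a small mesh dividing $\tau_*$. The constants below may depend on $L$, and only those in cardinality bounds depend on $h$.

**Discretisation.** Let $\mathcal N$ be an $h^2/2$-net in the set of unit vectors with $|\cdot|_\infty\le2\varepsilon^{1/8}\sqrt p$. For large $N$, every $y\in\mathcal S$ lies within $h^2$ of a point $\pi y\in\mathcal N$. Let $\mathcal T'\subset\mathcal T$ be an $h^2$-net for the distance $|w-w'|+|b(w)-b(w')|$. Both nets can be chosen with at most $e^{CP}$ points.

A *chain* is a sequence $\mathbf y=(y_k)_{0\le k\le\tau_*/h}$ in $\mathcal N$ with $|y_{k+1}-y_k|\le2L\sqrt h$. Its *defect* $\mathcal D_V(\mathbf y)$ is the largest of the number $1-\tilde u\cdot y_0$ and the numbers
$$\frac{(y_k-y_{k+1})\cdot w}h+A\Gamma_V(y_k,\pi w)-b(w)\cdot(w-y_k)-L|y_k-w|^2,\qquad k<\tau_*/h,\ \ w\in\mathcal T'. \tag{17}$$
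Define $\mathcal D_f$ in the same way, with $f$ in place of $V$. In case (R) we also replace $\tilde u$ by an independent Gaussian vector of covariance $I/P$, and take $z(0)$ to be its direction.

**The network produces a chain of small defect.** On the event of Lemma 4, the points $y_k=\pi n(kh)$ form a chain. By (8), (11), (12) and Lemma 3, up to an event of vanishing probability,
$$\mathcal D_V(\mathbf y)\le Ch^{1/5}+o(1). \tag{18}$$

**In the Gaussian model, a small defect forces closeness to the flow.** Work on the event of Lemma 5. For any chain, put $\Delta_k=1-y_k\cdot z(kh)$. Then
$$\Delta_{k+1}-\Delta_k=\int_{kh}^{(k+1)h}\Big[\frac{(y_k-y_{k+1})\cdot z(\tau)}h-y_k\cdot\dot z(\tau)\Big]d\tau+O(h^{3/2}).$$
We bound the first term by (17), using the point of $\mathcal T'$ nearest to $z(\tau)\in\mathcal T$. We express the second by (14). The terms $b(z)\cdot(z-y_k)$ cancel, and (15) controls the two $\Gamma$ terms. Hence
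$$\Delta_{k+1}-\Delta_k\le h\big[\mathcal D_f(\mathbf y)_++C\Delta_k+C\sqrt h\,\big].$$
Since $\Delta_0\le\mathcal D_f(\mathbf y)+o(1)$, Gronwall's inequality gives, for every chain,
$$\max_k|y_k-z(kh)|^2\le C_2\big(\mathcal D_f(\mathbf y)_++\sqrt h\,\big)+o(1). \tag{19}$$

**The minimal defects agree.** Let $\mathcal C$ be any deterministic non-empty set of chains. We check that Lemma 6 applies to $\min_{\mathcal C}\mathcal D_V$ and $\min_{\mathcal C}\mathcal D_f$.

The row variables are the centred versions of $A(Y_i\cdot v)F'(X_i\cdot y)$, with $y=y_k$ and $v=\mathcal P_y\pi w$. In case (R) we also have the variables $-r\hat\psi_iY_i\cdot y_0$.

All the vectors involved have sup norm $o(\sqrt p)$. So $X_i\cdot y$ and $Y_i\cdot v$ are sums of independent centred terms of size $o(1)$, with bounded total variance. They have bounded exponential moments, and any four of them are asymptotically jointly Gaussian, uniformly in the indices.

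In the Gaussian limit, $Y_i$ is $X_i$ plus an independent vector of covariance $(r^{-2}-1)I$. Differentiating $\chi(y\cdot y')$ along tangent vectors $v,v'$, we find that the limiting covariance of $(Y_i\cdot v)F'(X_i\cdot y)$ and $(Y_i\cdot v')F'(X_i\cdot y')$ is
$$r^{-2}\chi'(y\cdot y')\,v\cdot v'+\chi''(y\cdot y')\,(v\cdot y')(v'\cdot y).$$
This matches (2). The variables $r\hat\psi_iY_i\cdot y_0$ have covariance $y_0\cdot y_0'$ and are uncorrelated with the others, as required.

**Conclusion.** Fix finitely many times that are rational multiples of $\tau_*$, and choose $h$ so that they lie on the grid. Let $O=O_N$ be a deterministic function of the positions on the sphere at these times, 1-Lipschitz for the maximum distance. Its oscillation is at most 2. Let $\mathcal C$ be the set of chains with $O\ge\mathbb EO(z)+2\zeta$.

By Markov's inequality, $O(z)\le\mathbb EO(z)+\zeta$ with probability at least $\zeta/(2+\zeta)$. On this event every chain in $\mathcal C$ is at distance at least $\zeta$ from the flow. For small $h$, (19) then shows that $\min_{\mathcal C}\mathcal D_f\ge\zeta^2/(2C_2)$ with probability bounded away from zero.

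By Lemma 6, whp $\min_{\mathcal C}\mathcal D_V\ge\zeta^2/(4C_2)$. For small $h$, (18) shows that the network's chain lies outside $\mathcal C$ with probability at least $1-\zeta-o(1)$. This is trivially true if $\mathcal C$ is empty. Therefore
$$\mathbb EO(n)\le\mathbb EO(z)+4\zeta+h^2+o(1).$$

The tolerance $\zeta$ and the sequence $O_N$ were arbitrary, and $h$ can be taken arbitrarily small. By Kantorovich–Rubinstein duality, $n$ and $z$ can be coupled so that their distance at the chosen times tends to zero in probability.

We refine the set of times slowly with $N$. By (11) and Lemma 5, the coupling is then uniform on $[0,\tau_*]$. Finally, $\varepsilon t_0\to0$ and (11) allow us to replace $n(\tau)$ by $y(\tau/\varepsilon)$ for $\tau\ge\tau_0$. ∎

## 5. Parallel recall for $3\delta<1+2\gamma$

Below the line, Theorem 1 concerns times of order $\lambda$, during which the random force has no time to act. The next result shows that this force remains harmless on its own time scale $\sqrt{N/P}$, and well beyond it.

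**Theorem 2.** *Assume (1) and $3\delta<1+2\gamma$. Start from (R), or from (C) with*
$$\lim_{\zeta\to0}\limsup_{N\to\infty}P^{-1}\#\{\mu:|u_\mu|\le\zeta/\sqrt P\}=0 .$$
*There are signs $s_\mu$, random in case (R) and equal to those of $u_\mu$ in case (C), such that*
$$\sup_{t_N\le t\le t_N'}\big|y(t)-s/\sqrt P\big|\to0\quad\text{in probability}$$
*whenever $\lambda\ll t_N\le t_N'\ll N/(P\lambda)$.*

Note that $\lambda\ll\sqrt{N/P}\ll N/(P\lambda)$ in this regime. Both ratios are of order $N^{(1+2\gamma-3\delta)/2}$.

*Proof.* **Reaching the mixture.** Here $A\to0$. By (14) and Gronwall's inequality, the term $Af$ can be removed from (3). The variables $x_\mu=\sqrt Pz_\mu$ then obey
$$\dot x_\mu=\kappa B(M_4x_\mu-x_\mu^3),\qquad M_4=P^{-1}\sum_\nu x_\nu^4\ge1 .$$
Signs are conserved. The equation for $x_\mu^{-2}$ is linear, and it gives
$$x_\mu(\tau)^{-2}\le1+e^{-2\kappa B\tau}x_\mu(0)^{-2}.$$

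In case (R), let $s$ be the signs of $y(1/\varepsilon)$. By this bound and Theorem 1, they agree with the signs of $z(0)$ on all but $o(P)$ coordinates. In both cases $y(\tau/\varepsilon)-s/\sqrt P$ tends to zero in probability when $N\to\infty$ and then $\tau\to\infty$.

**Staying there.** Since $at'_N\to0$, (13) and the maximal inequality show that whp $\mathcal E\le(\varepsilon+at_N')^{1/2}$ throughout $[t_0,t'_N]$. We stop the process if this fails. Thus $\ell\to1$ and $Q(y)\to0$ uniformly.

Coordinates of size $o(\sqrt p)$ then carry squared norm $1-o(1)$. Applying (6) and the Cauchy–Schwarz inequality to them gives
$$k_y(y)\cdot n\ge(1-o(1))\,\kappa/\lambda .$$
Fix $\zeta\in(0,\frac14)$ and now put $x_\mu=s_\mu\sqrt P\,n_\mu$. For $1-2\zeta\le x_\mu\le1-\zeta$ we obtain
$$-s_\mu\sqrt P\,[\mathcal P_nk_y(y)]_\mu\ge\frac\kappa\lambda\big(x_\mu-x_\mu^3-o(1)\big)\ge\frac1{C\lambda}.$$

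Choose a smooth non-increasing function $\varphi$, equal to 1 below $1-2\zeta$ and to 0 above $1-\zeta$. Put
$$\mathcal Z=P^{-1}\sum_\mu\varphi(x_\mu),\qquad J=P^{-1}\sum_\mu|\varphi'(x_\mu)| .$$
As a function of $y$, $\mathcal Z$ has gradient $O(\sqrt J)$ and bounded Hessian. By (5) and Lemma 2,
$$\mathcal L\mathcal Z\le-\frac J{C\lambda}+C\sqrt{aJ}+Ca\le Ca\lambda .$$

At time $\tau/\varepsilon$, with $\tau$ large, $\mathcal Z$ is arbitrarily small with probability arbitrarily close to one. Since $a\lambda t'_N\to0$, the maximal inequality keeps it small up to $t'_N$. Finally,
$$n\cdot s/\sqrt P\ge(1-2\zeta)(1-\mathcal Z)-\sqrt{\mathcal Z},$$
and $\zeta$ was arbitrary. ∎

## 6. Loss of recall for $3\delta>1+2\gamma$

**Theorem 3.** *Assume (1), $3\delta>1+2\gamma$, and (R) or (C). Put $\bar y(\tau)=y(\tau\sqrt{N/P})$.*

1. *The process $\bar y$ can be coupled, as in Theorem 1, to the flow $\dot w=\mathcal P_wf(w)$.*
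2. *Start from (C) with $u=s/\sqrt P$. Fix $\tau>0$ and let $q=u\cdot\bar y(\tau)/|\bar y(\tau)|$. The empirical law of the numbers $s_\mu\sqrt P\,\bar y_\mu(\tau)$ is, in probability, asymptotically Gaussian with mean $q$ and variance $1-q^2$. The fraction of overlaps with the wrong sign is*
$$\mathbb P_G\big(G>q/\sqrt{1-q^2}\big)+o(1).$$
*For every sufficiently small $\tau>0$ we have whp $q\le1-\tau^2/C$, so this fraction is bounded away from zero.*

*Proof.* Let $w$ and $z$ have the same field and the same starting point. The law of $f$ is rotation invariant. Hence
$$w(\tau)=q'\,w(0)+\sqrt{1-q'^2}\,v,\qquad q'=w(\tau)\cdot w(0),$$
where, given $q'$ and $w(0)$, the vector $v$ is uniform on the unit sphere orthogonal to $w(0)$. In particular $\mathbb E|b(w(\tau))|\le CB$.

By (14), (15) and the monotonicity of $b$,
$$\frac d{d\tau}(1-z\cdot w)\le C|z-w|^2+CB+2|b(w)| .$$
Since $B\to0$ and $\varepsilon/\sqrt a\to1$, Gronwall's inequality proves part 1.

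The representation of $w(\tau)$ gives the Gaussian empirical law. It passes to $\bar y$ through the coupling. The same holds for the sign count, because these Gaussian laws put uniformly small mass near zero.

Finally, $|\dot w(0)|^2\to r^{-2}\chi'(1)>0$, and $\dot w$ is whp Lipschitz in time. So $|w(\tau)-u|\ge\tau/C$ for small $\tau$. ∎

For $r=1$, (16) shows that $w$ is the gradient flow of a mixed even spherical spin glass with covariance $\chi$. Such flows are the subject of the Cugliandolo–Kurchan theory; see [18, 19]. We do not use that theory here.

### 6.1 Close to the critical temperature

With $I_j$ the modified Bessel functions, define
$$K_r(\tau,\tau')=\sum_{j\ge1}j^2r^{-2j}I_j(2\tau)I_j(2\tau'),\qquad C_r(\tau,\tau')=\frac{K_r(\tau,\tau')}{\sqrt{K_r(\tau,\tau)K_r(\tau',\tau')}} .$$

**Corollary.** *Under the assumptions of Theorem 3, for fixed $\tau,\tau'>0$,*
$$\lim_{T\uparrow T_c}\limsup_{N\to\infty}\mathbb E\big|\bar y(\tau)\cdot\bar y(\tau')-C_r(\tau,\tau')\big|=0 .$$
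*In case (C), $\bar y(\tau)\cdot u$ converges in the same sense to $C_r(\tau,0^+)$. For fixed $x>0$ and $\tau\to\infty$, symmetric couplings give*
$$C_1(x\tau,\tau)\to\Big(\frac{2\sqrt x}{1+x}\Big)^{3/2},\qquad C_1(\tau,0^+)\asymp\tau^{-3/4}.$$
*For $r<1$ we have instead*
$$C_r(\tau+x\sqrt\tau,\tau)\to\exp\Big[-\frac{(r^{-1}-r)^2x^2}{4(r^{-1}+r)}\Big],\qquad\frac{\log C_r(\tau,0^+)}\tau\to-\frac{(1-r)^2}r .$$

*Proof.* We always have $\chi_2=\frac12$. As $T\uparrow T_c$ we have $\rho\to0$, so each derivative of $F$ of order at least three tends to zero uniformly. Therefore $\sum_{k\ge4}k^3\chi_k^{1/2}\to0$.

By the proof of Lemma 5 and Gronwall's inequality, we may keep only the term $k=2$ in (16). This term is $Mz$, where $M$ is a Gaussian matrix with $\mathbb EM_{\mu\nu}^2=r^{-2}/P$ and $\mathbb EM_{\mu\nu}M_{\nu\mu}=1/P$ for $\mu\ne\nu$. The flow is the normalisation of $e^{\tau M}w(0)$.

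By rotation invariance and Wick's formula, the scalar products of the vectors $M^kw(0)$ converge to sums over non-crossing pairings. These are the scalar products in the free Fock space [20] when $w(0)$ is the vacuum and $M$ acts as creation of a vector $e$ plus annihilation of a vector $e'$. Here $|e|=|e'|=1/r$ and $e\cdot e'=1$.

Define polynomials by $p_0=1$, $p_1=x$ and $p_{k+1}=xp_k-p_{k-1}$. Then $p_k(M)$ maps the vacuum to $e^{\otimes k}$. These vectors are orthogonal and have norms $r^{-k}$. The expansion
$$e^{\tau x}=\tau^{-1}\sum_{j\ge1}jI_j(2\tau)\,p_{j-1}(x)$$
now gives $C_r$.

For $r=1$, the semicircle law yields $K_1(\tau,\tau')=\tau\tau'I_1(2\tau+2\tau')/(\tau+\tau')$. The stated limits follow from $I_1(x)\sim e^x/\sqrt{2\pi x}$.

For $r<1$, the numbers $e^{-(r+1/r)\tau}r^{-j}I_j(2\tau)$ form the law of a difference of independent Poisson variables with means $\tau/r$ and $\tau r$. This law has mean $(r^{-1}-r)\tau$ and variance $(r^{-1}+r)\tau$. The local central limit theorem and Poisson tail bounds give the last two limits. ∎

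The function $C_1$ is the known zero temperature correlation of the spherical Sherrington–Kirkpatrick model [21]. The asymmetric spherical model was studied in [22]. The corollary derives these dynamics from the Ising network.

## 7. Conclusions

Under assumption (1), and from a random start or a spread cue, the strong interference region splits along $3\delta=1+2\gamma$.

Below the line, the non-Gaussian part of the cross-talk equalises the overlaps. A cue involving almost all patterns keeps almost all of its signs for times $o(N/P^2p)$. Thus, at fixed positive temperature, strong cross-talk by itself stabilises the symmetric mixture.

Above the line, the sample-dependent force dominates. A symmetric mixture spreads into a Gaussian distribution of overlaps, and a positive fraction of them change sign. This happens even within the range $\delta<1/2$ of [4], on a time scale at which the pattern-averaged equations no longer apply.

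On the line, both forces appear in the flow (3). The line is the same for every $r\in(0,1]$, so it does not rely on detailed balance. Near $T_c$, asymmetry does change how a cue is forgotten above the line, from a power law to an exponential.

We have not treated zero temperature, cues concentrated on a few patterns, or finite dilution with $c\ge1/3$. Above the line, the ageing laws are proved only in the limit $T\uparrow T_c$. Below it, we do not claim that the lifetime in Theorem 2 is optimal.
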